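# A polynomial–exponential gap for error bounds of translation-invariant Lipschitz constraints and sparse linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a family of real functions, not all constant, whose arguments are of $m$ types. Assume that it is uniformly Lipschitz in the maximum norm and closed under translations and the addition of constants. Let $H(n)$ be the least constant in a Lipschitz global error bound valid for all consistent inequality systems, finite or infinite, obtained by substituting $n$ variables into these functions. We prove that either $H(n)=\Theta(n^\kappa)$ for an integer $0\le\kappa\le m$, or $H(n)$ is at least exponential (possibly infinite). Neither convexity nor smoothness is assumed. We characterize the polynomial case for convex families and for dilation-invariant families, which include the min-type functions of abstract convexity. We also prove the same alternative, with an explicit integer exponent, for sparse linear systems modelled locally on a fixed finite pattern.

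Keywords: Global error bound, Hoffman constant, Min-type functions, Linear regularity, Abstract convexity

2020 MSC: 90C31, 49J52, 15A39, 90C34

## 1 Introduction

A *Lipschitz global error bound* says that the distance from any point to the solution set of a system is at most a constant times the residual at that point. Hoffman [9] proved such a bound for finite linear systems, with a constant independent of the right-hand side. Formulas for the best constant are given in [5, 11]. For lower semi-continuous functions see [3], and for piecewise affine functions see [7].

Bornayoun and Mohebi [4] studied error bounds of convex-along-rays (CAR) functions by writing them, following Rubinov [12], as suprema of min-type functions. They obtained an error bound when all slopes are non-negative and bounded away from zero. Their last remark points to the missing step for other slopes, namely the linear regularity of infinite collections of sublevel sets.

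These two results differ in an important way. In the maximum norm, the bound for non-negative slopes does not depend on the dimension. Hoffman's constant can be exponentially large even for matrices of zeros and ones [1]. Since this constant controls the convergence rates of descent methods [15], we ask which kinds of constraints keep it small as the number of variables grows.

We answer this question for the worst case over all systems built from a given family of constraints.

- For a uniformly Lipschitz, translation-invariant family, the constant grows like an integer power of the dimension or at least exponentially (Theorem 3.2).
- If the family is convex or dilation invariant, we characterize the polynomial case (Theorems 3.2 and 4.1). This gives linear regularity for infinite collections of min-type inequalities with slopes of both signs (Corollary 4.1).
- The same alternative holds for linear systems whose rows and columns both follow a fixed finite pattern (Theorem 5.1).

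Outside the polynomial case, we give no explicit criterion for the constant of a non-convex family to be finite.

Earlier estimates concern particular classes, such as totally unimodular matrices, matrices of bounded circuit imbalance [8], and structured regularizers [6]. To our knowledge, the possible orders of growth have not been determined before, even for linear constraints.

Several of our tools have precedents. Classifying all systems built from fixed constraints goes back to Schaefer [13]; see [10] for integer linear systems. Our graphs combine the implication graph of [2] with the loop gains of [14], and rescaling along cycles appears in [8]. Gaps between polynomial and exponential growth are known for the ambiguity of automata [16], which the path count in Section 5 resembles, and for vector addition systems [17].

Section 2 contains the definitions. Section 3 proves the gap theorem, Section 4 treats non-convex and min-type constraints, and Section 5 treats sparse linear systems.

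## 2 Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm, $\mathbf 1$ is the vector of ones, and $\operatorname{cone}E$ is the set of finite non-negative combinations of $E$. Positive constants $c,C$ in estimates do not depend on the dimension. A function $H(n)\in[0,+\infty]$ is *at least exponential* if $H(n)\ge\beta^n$ for some $\beta>1$ and all large $n$.

In a directed graph, *component* means strongly connected component, and an arc is *cyclic* if it lies on a closed walk. If the arcs carry positive *gains*, the gain of a walk is their product. Suppose that all closed walks have gain 1. Then there is a positive function $\pi$ on the vertices such that
$$\text{every cyclic arc } p\to q \text{ has gain } \pi(q)/\pi(p). \tag{2.1}$$
Indeed, let $\pi(q)$ be the gain of any walk to $q$ from a fixed vertex of its component.

**Definition 2.1.** A *template* is a function $g:\mathbb R^k\to\mathbb R$ together with a *type* $\tau_i\in\{1,\dots,m\}$ for each of its $k$ *slots*. The number $k$ may vary. A *family* is a set $\Gamma$ of templates, not all constant, with the following properties.

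(i) For some $\Delta$, one has $|g(u)-g(u')|\le\Delta\|u-u'\|$ for all $g\in\Gamma$ and all $u,u'$.

(ii) If $g\in\Gamma$, then $g(z+\cdot)-c\in\Gamma$, with the same types, for all $z\in\mathbb R^k$ and $c\in\mathbb R$.

**Definition 2.2.** Assign types to variables $x_1,\dots,x_n$. A *$\Gamma$-function* is a function $h(x)=g(x_I)$, where $g\in\Gamma$, $x_I=(x_{v_1},\dots,x_{v_k})$, and $x_{v_i}$ has type $\tau_i$. Variables may be repeated. A *$\Gamma$-system* is any set $U$ of $\Gamma$-functions. We put
$$f=\sup_{h\in U}h,\qquad f_+=\max\{f,0\},\qquad S_h=\{x:h(x)\le0\},\qquad S=\bigcap_{h\in U}S_h.$$
The system is *consistent* if $S\ne\emptyset$, and $d_S$ denotes the distance to $S$. Let $H_\Gamma(n)\in[0,+\infty]$ be the least $\mu$ such that
$$d_S(x)\le\mu f_+(x)\quad\forall\,x\in\mathbb R^n$$
for all assignments of types and all consistent $\Gamma$-systems. It is non-decreasing in $n$.

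The collection $\{S_h\}$ is *linearly regular* with constant $\sigma$ if $d_S\le\sigma\sup_h d_{S_h}$. Since $h_+\le\Delta d_{S_h}$, this holds with $\sigma=\Delta H_\Gamma(n)$ whenever that number is finite and $S\neq\emptyset$.

**Definition 2.3.** A *slope* of $\Gamma$ is a gradient $a=\nabla g(z)$ at a point of differentiability of some $g\in\Gamma$, with the types of $g$. Thus $\|a\|_1\le\Delta$. Let $L$ be the set of slopes. The functions $\langle a,\cdot\rangle-c$ with $a\in L$ form a family, whose constant we denote by $H_L(n)$.

An *$L$-matrix* is a finite matrix, with typed columns, whose rows have the form $x\mapsto\langle a,x_I\rangle$ with $a\in L$. If $Ax<0$ is solvable, put
$$\eta(A)=\min\{\|x\|:Ax\le-\mathbf 1\}.$$

**Definition 2.4.** For $a\in L$ define $s(a)\in\mathbb R^m$ by $s(a)_\tau=\sum_{i:\tau_i=\tau}a_i$. The slope $a$ is *balanced* if $-s(a)\in\operatorname{cone}s(L)$. Let $L_0$ be the set of balanced slopes.

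The graph $G$ has the $2m$ *signed types* $(\tau,\pm)$ as vertices, and $-p$ denotes $p$ with its sign reversed. A slot of $a\in L_0$ with $a_i\ne0$ has the *label* $p_i=(\tau_i,\operatorname{sign}a_i)$. Each ordered pair $i\ne j$ of such slots gives an arc
$$(a,i,j):\quad -p_i\longrightarrow p_j\qquad\text{of gain } |a_i|/|a_j|.$$
The slots $i$ and $j$ are *linked* if this arc is cyclic.

Replacing each arc $(a,i,j)$ of a closed walk by $(a,j,i)$, and reversing their order, gives a closed walk of reciprocal gain. In particular, being linked is symmetric.

**Definition 2.5.** The set $L$ is *moderate* if the following conditions hold.

(M1) Some $t\in\mathbb R^m$ satisfies $\langle s(a),t\rangle=0$ for $a\in L_0$ and $\langle s(a),t\rangle\le-1$ for $a\in L\setminus L_0$.

(M2) The non-zero entries of balanced slopes are bounded away from zero.

(M3) Every closed walk of $G$ has gain 1.

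(M4) Every balanced slope has at most one linked pair of slots.

In this case, an arc $(a,i,j)$ is *accumulating* if $j$ belongs to the linked pair of $a$ and $i$ does not. The *weight* of a walk, possibly of length zero, is its number of accumulating arcs, plus one if its first vertex is an endpoint of a cyclic arc. Let $\kappa(q)$ be the largest weight of a walk ending at $q$, and let $\kappa=\max_q\kappa(q)$.

## 3 Error bounds for Lipschitz constraints

We first reduce the problem to the slopes. Consider finitely many $\Gamma$-functions of the form
$$h(x)=g(z+x_I)-g(z),\qquad g\text{ differentiable at }z, \tag{3.1}$$
and let $A$ be the $L$-matrix of their derivatives at $0$. They form a *trap* if they are all negative at some point although $Ax<0$ has no solution. A family of convex templates has no traps.

For linear systems, the formula in the next theorem is known [5, 11]. The last part of the proof is the usual descent argument for error bounds [3].

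**Theorem 3.1.** The number $H_L(n)$ is the supremum of $\eta(A)$ over the $L$-matrices with $n$ columns for which $Ax<0$ is solvable. If $\Gamma$ has a trap in $n$ variables, then $H_\Gamma(n)=+\infty$. Otherwise $H_\Gamma(n)=H_L(n)$.

**Proof.** Denote the supremum by $\eta$, with $\sup\emptyset=0$.

Suppose that $H=H_\Gamma(n)<+\infty$, and take finitely many functions (3.1) that are all negative at some point. For small $\varepsilon>0$, the system $h+\varepsilon\le0$ is consistent and has residual $\varepsilon$ at $0$. So it has a solution $y_\varepsilon$ with $\|y_\varepsilon\|\le H\varepsilon$. A cluster point $w$ of $y_\varepsilon/\varepsilon$ satisfies $Aw\le-\mathbf 1$ and $\|w\|\le H$. Hence there is no trap. Every $L$-matrix with $Ax<0$ solvable arises in this way, so $H\ge\eta$.

Conversely, suppose that $\eta<+\infty$ and that there is no trap. Consider a finite system, a point $x^*\in S$, and a point $x$ with $f(x)>0$. Let $g(x_I)=f(x)$ be an active constraint, and let $g$ be differentiable at a point $z$ with $\|z-x_I\|<f(x)/(3\Delta)$. The corresponding function (3.1) satisfies $h(x^*-x)\le-f(x)/3<0$.

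As there is no trap, any finitely many of the inequalities $\langle\nabla g(z),w_I\rangle\le-1$ have a solution with $\|w\|\le\eta$. By compactness, one such $w$ satisfies all of them. The templates are Lipschitz, hence differentiable almost everywhere, and integration gives
$$f(x+\lambda w)\le f(x)-\lambda\quad\text{for small }\lambda>0. \tag{3.2}$$
Given $x_0$, minimize $f_+$ over the compact set $\{y:\|y-x_0\|+\eta f_+(y)\le\eta f_+(x_0)\}$. By (3.2), the minimum is zero. Thus $d_S(x_0)\le\eta f_+(x_0)$. For an infinite system, apply this to its finite subsystems and use the compactness of the ball of radius $\eta f_+(x_0)$ about $x_0$.

We have shown that $H_\Gamma(n)=\eta$ when there is no trap. This applies to the affine family, so $H_L(n)=\eta$. □

The next lemma collects the properties of $G$ that we need.

**Lemma 3.1.** (i) The set $V=\operatorname{cone}s(L_0)$ is a subspace. For every finite $E\subseteq L\setminus L_0$, some $t\in V^\perp$ satisfies $\langle s(a),t\rangle\le-1$ for all $a\in E$. In particular, (M1) and (M2) hold when $L$ is finite.

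(ii) If $p$ is the label of a slot, then so is $-p$.

(iii) If (M4) fails, then some slot is linked to two others.

(iv) If $L$ is moderate, then $\kappa\le m$.

**Proof.** (i) If a combination of vectors $s(a)$ with positive coefficients vanishes, then every slope in it is balanced. Hence $V=-V$, and $V$ misses the compact convex set $\operatorname{conv}s(E)$. Now separate these two sets.

(ii) Suppose that $(\tau,\varepsilon)$ labels a slot of $a$ and that $(\tau,-\varepsilon)$ is not a label. Then $\varepsilon s(b)_\tau\ge0$ for all $b\in L_0$, strictly for $b=a$. This contradicts $-s(a)\in V$.

(iii) Suppose that $\{1,2\}$ and $\{3,4\}$ are disjoint linked pairs of one slope. There are walks from $p_3$ to $-p_4$ and from $p_2$ to $-p_1$. Together with the arcs $-p_1\to p_3$ and $-p_4\to p_2$, they form a closed walk. So 1 is also linked to 3.

(iv) Choose $\omega_0$ constant on components and strictly increasing along non-cyclic arcs. The odd function $\omega(p)=\omega_0(p)-\omega_0(-p)$ has the same properties. Hence two slots of a balanced slope satisfy $\omega(p_i)+\omega(p_j)\ge0$, with equality exactly when they are linked. Comparing an unlinked slot with both members of the linked pair, we get $\omega(p)<-|\omega(q)|$ for every accumulating arc $p\to q$.

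If a walk contains the accumulating arcs $p^1\to q^1,\dots,p^r\to q^r$ in this order, it follows that
$$|\omega(p^1)|>\dots>|\omega(p^r)|>|\omega(q^r)|.$$
Since $|\omega|$ depends only on the type, $r+1\le m$. □

We now prove the lower bounds. The point of balancedness is that it lets the system hold some of its variables fixed.

**Lemma 3.2.** If $L$ is not moderate, then $H_L$ is at least exponential. If $L$ is moderate, then $H_L(n)\ge cn^\kappa$ for large $n$.

**Proof.** Take one reference variable $r_\tau$ of each type, and impose
$$\langle s(a),r\rangle\le0\quad\forall\,a\in L_0. \tag{3.3}$$
These constraints force $r\in V^\perp$. For a variable $x_v$ of type $\tau$, call $X=\varepsilon(x_v-r_\tau)$ a *signed variable* of signed type $(\tau,\varepsilon)$.

Let $J$ be a set of non-zero slots of $a\in L_0$. If we fill all other slots with reference variables, then, in the presence of (3.3), we obtain the constraint
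$$\sum_{i\in J}|a_i|X_i\le0,\qquad X_i\text{ of signed type }p_i. \tag{3.4}$$
With one slot, this imposes $X\le0$. By Lemma 3.1(ii), that is possible at every non-isolated vertex of $G$. With two slots, it imposes $Y\le\gamma X$ along any arc of gain $\gamma$. Using new intermediate variables, we can do the same along any walk of positive length.

All these systems are solved by $0$. Suppose that one of them has $n$ variables and forces $X\le0$. If a *test point* with $r=0$ has $X=\xi>0$ and residual at most $\varrho$, then
$$H_L(n)\ge\xi/(2\varrho). \tag{3.5}$$

*Conditions (M1) and (M2).* We may assume that $H_L(m+1)<+\infty$, since otherwise both assertions are trivial. Add to (3.3) the constraints $\langle s(a),r\rangle\le-1$ for $a$ in a finite set $E\subseteq L\setminus L_0$. This system is consistent by Lemma 3.1(i), so it has a solution of norm at most $H_L(m)$. Compactness gives (M1). Applying (3.5) to $|a_i|X\le0$ with $X=1$ gives $|a_i|\ge1/(2H_L(m+1))$, which is (M2).

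*Condition (M3).* If it fails, some closed walk has gain $\gamma>1$. Impose $X_0\le0$ and $X_{l+1}\le\gamma X_l$ for $l<N$. This uses $O(N)$ variables. Choose the test point with $X_0=1$ and equality in all other constraints. Then $X_N=\gamma^N$ and the residual is at most $\Delta$. So $H_L$ is at least exponential.

*Condition (M4).* Suppose that (M3) holds and (M4) fails. Then a slot $j$ of some slope $a$ is linked to two slots $i,i'$. There are walks from $p_j$ to $-p_i$ and to $-p_{i'}$, of gains $|a_j|/|a_i|$ and $|a_j|/|a_{i'}|$. Hence we can impose
$$|a_i|Y\le|a_j|X_l,\qquad |a_{i'}|Y'\le|a_j|X_l,\qquad |a_j|X_{l+1}\le|a_i|Y+|a_{i'}|Y',$$
with new variables $Y,Y'$ for each $l$. The preceding argument applies with $\gamma=2$.

*The moderate case.* A single non-zero slope gives $H_L(n)\ge1/\Delta$ for large $n$, so assume that $\kappa\ge1$. Consider a walk of weight $w$ starting at a non-isolated vertex. We construct a system with $O(N)$ variables that forces $X\le0$ for a signed variable at the end of the walk. Its test point will have $X\ge cN^w$ and residual at most $\Delta$.

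At the first vertex, impose $X_0\le0$ and give $X_0$ the test value 1. If this vertex is an endpoint of a cyclic arc, impose $X_{l+1}\le X_l$ along a closed walk for $l<N$. Violate only the last inequality of each round, so that the test values satisfy $X_{l+1}=X_l+1$.

Suppose that the construction has reached a signed variable $Z$, and that the next arc is $(a,i,j)$. If it is not accumulating, impose $|a_j|X\le|a_i|Z$, with equality at the test point. If it is accumulating, let $j'$ be the slot linked to $j$, and impose
$$X_0\le0,\qquad |a_{j'}|Y_l\le|a_j|X_l,\qquad |a_j|X_{l+1}\le|a_{j'}|Y_l+|a_i|Z\quad(l<N)$$
on new variables. These constraints force $X_N\le0$. With equality throughout, the test value is $X_N=N|a_i|Z/|a_j|$.

Taking a walk of weight $\kappa$ and applying (3.5) completes the proof. □

For the upper bound, let $L$ be moderate. For $a\in L_0$, let $Q_a$ be the cone of all $u\in\mathbb R^k$ such that

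- $a_iu_i\ge0$ for every slot $i$ outside the linked pair, and
- $a_iu_i+a_ju_j\ge0$ if $\{i,j\}$ is the linked pair.

Clearly $\langle a,u\rangle\ge0$ on $Q_a$. So the next lemma applies whenever $Au<0$. Its full strength is used in Section 4.

**Lemma 3.3.** Let $L$ be moderate and let $A$ be an $L$-matrix with $n$ columns. Suppose that some $u\in\mathbb R^n$ satisfies $u_I\notin Q_a$ for every row $\langle a,x_I\rangle$ with $a\in L_0$. Then $Ax\le-\mathbf 1$ has a solution with $\|x\|\le Cn^\kappa$.

**Proof.** First consider only the rows with balanced slopes. The cones $Q_a$ are closed, so we may assume that no coordinate of $u$ vanishes. To a variable $v$ of type $\tau$ assign the vertex $q_v=(\tau,-\operatorname{sign}u_v)$.

A slot $i$ holding the variable $v$ is *good* if $a_iu_v<0$ and *bad* if $a_iu_v>0$. If a good slot $i$ holds $v$ and a bad slot $j$ of the same row holds $v'$, then $(a,j,i)$ is an arc $q_{v'}\to q_v$ of gain $|a_j|/|a_i|$.

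In each row we choose a good slot as its *witness*. If there is a good slot outside the linked pair, take it. Otherwise, since $u_I\notin Q_a$, there is a linked pair whose total contribution is negative, and we take a good member of it.

List the components of $G$ so that all non-cyclic arcs go forward, and take $\pi$ as in (2.1). Order the variables first by the component of $q_v$, and then by $|u_v|/\pi(q_v)$.

In every row, the witness variable $v$ comes strictly after each variable $v'$ in a bad slot. If the two slots are not linked, this holds because the arc $q_{v'}\to q_v$ is not cyclic. If they are linked, then $|a_i||u_v|>|a_j||u_{v'}|$ by the choice of the witness. By (2.1), this means $|u_v|/\pi(q_v)>|u_{v'}|/\pi(q_{v'})$.

We may therefore define recursively
$$y_v=\max\ \frac1{|a_i|}\Big(1+\sum_{j\text{ bad}}|a_j|\,y_{v_j}\Big), \tag{3.6}$$
where the maximum is over the rows whose witness $i$ holds $v$. Put $y_v=0$ if there is no such row. Then $x_v=y_v\operatorname{sign}u_v$ makes every balanced row at most $-1$.

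We prove $y_v\le Cn^{\kappa(q_v)}$ by induction over the at most $2m$ components. On a given component, $\kappa(\cdot)$ has a constant value $\kappa'$. Put $z_v=y_v/\pi(q_v)$ and consider a row attaining (3.6). By (M2), the factor $1/|a_i|$ is bounded.

*Case 1: no bad slot is linked to the witness.* All bad slots hold variables from earlier components, where $\kappa(\cdot)\le\kappa'$. Hence $z_v\le Cn^{\kappa'}$.

*Case 2: a bad slot, holding $v'$, is linked to the witness.* Then $\kappa'\ge1$. The arcs from all other bad slots to the witness are accumulating, so $\kappa(\cdot)\le\kappa'-1$ at their tails. By (2.1), $z_v\le z_{v'}+Cn^{\kappa'-1}$.

The variable $v'$ precedes $v$, so Case 2 occurs fewer than $n$ times in succession. Thus $z_v\le2Cn^{\kappa'}$, which completes the induction.

Finally, take $t$ from (M1) and add $(1+\Delta\|x\|)t_\tau$ to every variable of type $\tau$. The balanced rows do not change, and every other row becomes at most $-1$. □

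We arrive at the main result.

**Theorem 3.2.** Let $\Gamma$ be a family in the sense of Definition 2.1, with $m$ types and set of slopes $L$.

(i) If $L$ is not moderate, then $H_\Gamma$ is at least exponential.

(ii) If $L$ is moderate, then either $H_\Gamma(n)=\Theta(n^\kappa)$, where $\kappa\in\{0,\dots,m\}$ is given by Definition 2.5, or $H_\Gamma(n)=+\infty$ for all large $n$. The latter does not occur if all templates are convex.

**Proof.** By Theorem 3.1 and monotonicity, either $H_\Gamma=H_L$ or $H_\Gamma(n)=+\infty$ for all large $n$. The first alternative holds for convex templates. Lemma 3.2 gives the lower bounds for $H_L$. Lemma 3.3 and Theorem 3.1 give the upper bound. □

**Corollary 3.1.** Let $L$ be finite and rational. Then $H_\Gamma(n)$ is $\Theta(n^\kappa)$, or $2^{\Theta(n)}$, or infinite for all large $n$. Given $L$, one can decide in polynomial time whether it is moderate and, if so, compute $\kappa$.

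**Proof.** After clearing denominators, an $L$-matrix is integral, with rows of $\ell_1$-norm at most some $\Delta'$. A non-empty polyhedron $\{x:Ax\le-\mathbf 1\}$ contains a point determined by a non-singular square subsystem, with its other coordinates zero. Cramer's rule and Hadamard's inequality give $\eta(A)\le(\Delta'+1)^n$. With Theorems 3.1 and 3.2, this proves the first assertion.

The set $L_0$ is found by linear programming. Conditions (M3) and (M4) are checked by computing the components of $G$ and testing (2.1). Finding $\kappa$ is a longest path problem in the acyclic graph of components. □

**Remark 3.1.** If distances are measured in the $\ell_p$-norm, the order in the polynomial case becomes $\Theta(n^{\kappa+1/p})$. The upper bound is immediate. The proof of Theorem 3.1 works for any norm, so it suffices to prove the lower bound for $L$. For $\kappa=0$, take disjoint copies of one constraint. For $\kappa\ge1$, take the system of Lemma 3.2, make $N$ copies of the two variables in its final signed variable, and repeat the system for each pair of copies. In each of the $N$ pairs, some coordinate must move by at least $cN^\kappa$.

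For one type, the classification is a short list. Here slopes are written without their zero entries, and up to order and positive multiples.

**Corollary 3.2.** Let $m=1$, and let $L$ be a finite set of non-zero slopes. Then $H_L$ is polynomially bounded if and only if $L$ or $-L$ satisfies one of the following conditions.

(i) Every slope has a positive sum or equals $(1,-1)$.

(ii) Every slope is non-negative, or equals $(-1)$ or $(1,-1)$.

(iii) Every slope equals $(\pm1)$ or $(\pm1,\pm1)$.

In these cases $H_L(n)=\Theta(n)$ if $L$ contains $(1,-1)$, or both $(1,1)$ and $(-1,-1)$. Otherwise $H_L(n)=\Theta(1)$.

**Proof.** Two slots of opposite signs give a loop. So (M3) and (M4) force a balanced slope with both signs to be $(1,-1)$. If the sums do not take both signs, the balanced slopes are those with sum zero, and we obtain (i).

Otherwise $L_0=L$. Two positive slots give an arc $-\to+$, and two negative slots give an arc $+\to-$. If one of these kinds is absent, we obtain (ii). If both occur, all pairs are linked, so each slope has at most two entries. A slope with two entries of the same sign gives parallel arcs of reciprocal gains, so its entries are equal. This is (iii).

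In each case the conditions obtained also imply (M3) and (M4). Finally, $\kappa=1$ exactly when $G$ has a cyclic arc. □

**Example 3.1.** Systems built from $x\le y+z+c$ and lower bounds on the variables have a dimension-free error bound. Once upper bounds are allowed as well, the worst constant is $2^{\Theta(n)}$. It is also $2^{\Theta(n)}$ for systems built from $2x\le y+z+c$ alone.

## 4 Error bounds for min-type functions and other non-convex constraints

It remains to separate the two alternatives in Theorem 3.2(ii).

**Definition 4.1.** A family $\Gamma$ with moderate $L$ is *coherent* if
$$g(z+u)\ge g(z)\quad\forall\,u\in Q_a$$
whenever $g\in\Gamma$ and $a=\nabla g(z)$ exists and is balanced. A family is *dilation invariant* if $\rho\,g(\cdot/\rho)\in\Gamma$ for all $g\in\Gamma$ and $\rho>0$.

**Theorem 4.1.** If $L$ is moderate and $\Gamma$ is coherent, then $H_\Gamma(n)=\Theta(n^\kappa)$. If $\Gamma$ is dilation invariant, then in all other cases $H_\Gamma$ is at least exponential.

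**Proof.** Let $\Gamma$ be coherent, and let finitely many functions (3.1) be negative at $u$. Then $u_I\notin Q_a$ for each of their balanced slopes $a$. By Lemma 3.3, $Ax<0$ is solvable. So there are no traps, and $H_\Gamma(n)=H_L(n)=\Theta(n^\kappa)$.

For the second assertion, Theorem 3.2 allows us to assume that $L$ is moderate. Suppose that $a=\nabla g(z)\in L_0$, $u\in Q_a$ and $g(z+u)<g(z)$. We show that $H_\Gamma(n)=+\infty$ for some $n$.

Take the constraints (3.3) and distinct new variables $x_I$ for the slots of $g$. For $a_i\ne0$, let $X_i$ be the corresponding signed variable of signed type $p_i$. For each such slot outside the linked pair, impose $-X_i\le0$, using Lemma 3.1(ii). If there is a linked pair $\{i,j\}$, impose $-X_i\le(|a_j|/|a_i|)X_j$ along a walk from $p_j$ to $-p_i$.

Call this linear system $\Sigma$, and let $n$ be its number of variables. Every solution satisfies $\langle a,x_I\rangle\ge0$. Since $u\in Q_a$, there is a solution $x^*$ with $r=0$ and $x^*_I=u$.

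Each row of $\Sigma$ is the derivative at $0$ of some function $h$ of the form (3.1). The $\Gamma$-functions $h^\rho(x)=\rho h(x/\rho)$ converge to this row, uniformly on bounded sets, as $\rho\to\infty$. For small $\varepsilon>0$, consider the $\Gamma$-system
$$h^\rho(x)\le(h^\rho(x^*))_+\ \text{ for all rows of }\Sigma,\qquad g(z+x_I)\le g(z)-\varepsilon.$$
It is solved by $x^*$, and its residual at $0$ is $\varepsilon$. If $H=H_\Gamma(n)$ were finite, it would have a solution of norm at most $H\varepsilon$. Letting $\rho\to\infty$, we would obtain a solution $y$ of $\Sigma$ with $\|y\|\le H\varepsilon$ and
$$-\varepsilon\ge g(z+y_I)-g(z)=\langle a,y_I\rangle+o(\varepsilon)\ge o(\varepsilon).$$
This is impossible for small $\varepsilon$. □

We now apply this to the elementary functions used in [4, Section 4]. Let $\mathcal L$ be a set of finite tuples $\ell=(l(1),\dots,l(j))$ of vectors, where the vectors in each tuple share the same typed slots. Assume that these vectors are not all zero and have uniformly bounded $\ell_1$-norms. Let $\Gamma_{\mathcal L}$ consist of the min-type functions
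$$g(u)=\min_{i=1,\dots,j}\big(\langle l(i),u\rangle-c_i\big),\qquad \ell\in\mathcal L,\quad c_i\in\mathbb R.$$
This family is dilation invariant, and $L$ is the set of all vectors $l(i)$. If the constants $c_i$ coincide within each constraint, then $f$ is a CAR function.

**Corollary 4.1.** The function $H_{\Gamma_{\mathcal L}}$ is polynomially bounded if and only if the following two conditions hold.

(i) The set $L$ is moderate.

(ii) If $a$ and $b$ lie in one tuple and $a$ is balanced, then $b_i=\lambda_ia_i$ for all $i$, with factors $\lambda_i\ge0$ that agree on the linked pair of $a$.

In this case $H_{\Gamma_{\mathcal L}}(n)=\Theta(n^\kappa)$, and every consistent collection $\{S_h:h\in U\}$, finite or infinite, is linearly regular with $\sigma\le Cn^\kappa$. Otherwise $H_{\Gamma_{\mathcal L}}$ is at least exponential.

**Proof.** By Farkas' lemma, (ii) says that $\langle b,u\rangle\ge0$ on $Q_a$. Since $g(z+u)\ge g(z)+\min_i\langle l(i),u\rangle$, this implies coherence.

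Conversely, give $a$ the constant $0$ and the other vectors of its tuple the constant $-1$. Then $\nabla g(0)=a$, and coherence gives $\langle b,u\rangle+1\ge0$ on the cone $Q_a$. This implies (ii). Now apply Theorem 4.1. □

**Example 4.1.** Let $m=1$, and let all slopes be non-negative with Euclidean norm at least $M>0$. Then $L_0=\emptyset$, (M1) holds with $t=-1/M$, and $\kappa=0$. This recovers [4, Theorem 4.4] for bounded slopes on the whole space.

**Example 4.2.** Take upper and lower bounds for each of $m$ types, and the constraint $u_1-u_2\le c$ for type 1. For $\tau=2,\dots,m$, add
$$\min\{u_1-u_2-u_3-c_1,\ u_1-u_2-5u_3-c_2\}\le0,$$
where $u_1,u_2$ have type $\tau$ and $u_3$ has type $\tau-1$. These constraints are neither convex nor downward, and all slopes are balanced.

Apart from loops of gain 1, all arcs go forward in the order
$$(1,+),\dots,(m,+),(m,-),\dots,(1,-).$$
So Corollary 4.1 applies. The walk $(1,+)\to\dots\to(m,+)$ has weight $m$, and the constant is $\Theta(n^m)$. Thus every positive integer occurs as an exponent, and the bound $\kappa\le m$ is sharp.

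**Example 4.3.** The slopes of $\min\{u_1-u_2-c_1,\ u_1-u_3-c_2\}$, with one type, form a moderate set. However, condition (ii) fails. So $H_L(n)=\Theta(n)$, while $H_{\Gamma_{\mathcal L}}(n)=+\infty$ for large $n$.

## 5 Error bounds for sparse linear systems

So far, a variable could occur in any number of constraints. We now restrict the columns as well as the rows. This setting includes network flow problems of bounded degree.

**Definition 5.1.** A *pattern* $B$ is a finite bipartite multigraph with at least one edge, whose vertices are called rows and columns. Each edge $e$ has a real coefficient $b_e\ne0$, and each row is marked as an inequality or an equation. The pattern represents a linear system, in which the coefficients of parallel edges are added.

A *model* of $B$ is a pattern with a homomorphism to $B$ that preserves rows, columns, marks and coefficients, and is injective on the edges at each vertex. Let $H_B(n)$ be the least error bound constant valid for all models with at most $n$ columns and all consistent right-hand sides. An equation is counted as two opposite inequalities.

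In a *signed model*, each equation row is multiplied by $1$ or $-1$. Apply Theorem 3.1 to each model, giving every variable its own type. It shows that $H_B(n)$ is the supremum of $\eta(A)$ over the signed models $A$ with at most $n$ columns for which $Ax<0$ is solvable.

**Definition 5.2.** The vertices of the graph $G_B$ are the pairs $(e,\varepsilon)$, where $e$ is an edge of $B$ and $\varepsilon$ is a permitted sign of its row. Thus $\varepsilon=1$ for an inequality and $\varepsilon=\pm1$ for an equation.

There is an arc from $(e,\varepsilon)$ to $(e',\varepsilon')$ *through* each edge $e''\notin\{e,e'\}$ that shares its column with $e$, shares its row with $e'$, and satisfies $(\varepsilon b_e)(\varepsilon'b_{e''})<0$. Its gain is $|b_{e''}|/|b_{e'}|$.

An arc is *copying* if a cyclic arc through a different edge has the same tail. It is *summing* if a cyclic arc through a different edge has the same head. Let $\nu$ be the supremum of the integers $l\ge0$ for which some walk has positions
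$$i_1\le j_1<i_2\le j_2<\dots<i_l\le j_l$$
with copying arcs at $i_1,\dots,i_l$ and summing arcs at $j_1,\dots,j_l$.

A walk uses each non-cyclic arc at most once. Hence $\nu=\infty$ exactly when some component contains both a copying arc and a summing arc.

A *network* is a finite acyclic directed multigraph mapped homomorphically to $G_B$, such that the arcs leaving any vertex go through different edges of $B$, and so do the arcs entering it. Let $P(n)$ be the largest total gain of the paths ending at one vertex of a network with at most $n$ vertices. The path of length zero has gain 1.

**Lemma 5.1.** One has $H_B(n)\ge cP(n)$. If all closed walks of $G_B$ have gain 1 and $\nu<\infty$, then also $H_B(n)\le CP(n)$.

**Proof.** Given a network, create a row and a column for each vertex $v$. If $v$ is mapped to $(e,\varepsilon)$, join them by a copy of $e$ and give the row the sign $\varepsilon$. For each arc $v'\to v$ through $e''$, join column $v'$ to row $v$ by a copy of $e''$. This is a signed model. After changing the signs of some variables, $Ax\le-\mathbf 1$ reads
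$$|b_e|y_v\ge1+\sum_{v'\to v}|b_{e''}|y_{v'}. \tag{5.1}$$
This triangular system is solvable, and its solutions satisfy $y_v\ge c\sum\text{gain}$, where the sum is over the paths ending at $v$. This proves the first assertion.

For the second, let $A$ be a signed model, and let $Au<0$ with all $u_v\ne0$. An edge is *good* or *bad* according as its term in $Au$ is negative or positive. Each row has a good edge. A good edge, a bad edge in its column, and a good edge in the row of that bad edge determine an arc of $G_B$.

*Claim.* For every non-empty set $R$ of rows, some column has a good edge in $R$ and no bad edge in $R$.

Suppose not. On the edges in $R$, draw an arrow from each good edge to each bad edge in its column, and from each bad edge to each good edge in its row. Every edge has a successor. Let $Z$ be a component that no arrow leaves. Each row and each column met by $Z$ has both a good and a bad edge in $Z$. Moreover, $Z$ contains all good edges of these rows.

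The good edges of $Z$ are mapped into one component of $G_B$. By (2.1), $\pi$ has a common value $\pi_v$ on the good edges of $Z$ in column $v$. Also by (2.1), $|b_e|\pi_v$ is constant over the edges $e\in Z$ of any one row, where $v$ is the column of $e$. With $z_v=|u_v|/\pi_v$, every row met by $Z$ therefore satisfies
$$\sum_{\text{good edges in }Z}z_v>\sum_{\text{bad edges in }Z}z_v. \tag{5.2}$$

If some column and some row each had two bad edges in $Z$, one component of $G_B$ would contain a copying arc and a summing arc. This is excluded by $\nu<\infty$. So the number of bad edges of $Z$ equals its number of rows or its number of columns. It is at least as large as both, so it equals the larger.

This count used only the strong connectivity of $Z$. Replacing $u$ by $-u$ exchanges good and bad edges and reverses the arrows. Hence the same count holds for good edges.

It follows that either every row or every column met by $Z$ has exactly one good and one bad edge in $Z$. In the first case, (5.2) makes $z$ increase strictly around a cycle. In the second, adding (5.2) over the rows gives $\sum z_v>\sum z_v$. Both are impossible, and the claim follows.

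Starting with all rows, choose a column as in the claim. Call it the witness of the remaining rows in which it has a good edge, delete these rows, and repeat. The bad edges of a row lie in columns that are chosen after its witness or are never chosen.

Put $y_v=0$ for columns never chosen. For the others, in reverse order of choice, let $y_v$ be the maximum of
$$\frac1{|b_e|}\Big(1+\sum_{e''\text{ bad in the row of }e}|b_{e''}|\,y_{\text{column of }e''}\Big)$$
over the good edges $e$ of $v$ in the rows that it witnesses. Then $x_v=y_v\operatorname{sign}u_v$ satisfies $Ax\le-\mathbf 1$.

Keep one maximizing edge for each chosen column. The chosen columns then form a network, whose arcs come from the bad edges joining chosen columns to the rows of the kept edges. Equality holds in (5.1), so $\|x\|\le CP(n)$. □

**Theorem 5.1.** Let $B$ be a pattern. If some closed walk of $G_B$ has gain different from 1, or if $\nu=\infty$, then $H_B$ is at least exponential. Otherwise,
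$$H_B(n)=\begin{cases}\Theta(1),& G_B\text{ has no cyclic arc},\\ \Theta(n^{\nu+1}),& G_B\text{ has a cyclic arc}.\end{cases}$$

**Proof.** Read a closed walk backwards, exchanging the roles of its vertex edges and the edges that it goes through. This gives a closed walk of reciprocal gain. So if some closed walk has gain different from 1, one has gain greater than 1. A path winding around it shows that $P$ is at least exponential.

Assume now that all closed walks have gain 1. Then the gains of all walks lie between two positive constants, and by Lemma 5.1 it suffices to count paths. Networks have bounded degrees, so the case without cyclic arcs is immediate.

*Lower bounds.* Let $W$ be a walk that begins with a copying arc leaving $p$ and ends with a summing arc entering $q$. Choose a closed walk at $p$ whose first arc goes through a different edge than the first arc of $W$. Unroll it into a path with $N$ marked copies of $p$. Do the same at $q$, using a closed walk whose last arc goes through a different edge than the last arc of $W$. Join the $i$-th copies of $p$ and $q$ by a copy of $W$.

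This *ladder* is a network with $O(N)$ vertices. It has $N$ paths from the first copy of $p$ to the last copy of $q$.

If $\nu=\infty$, we can connect arbitrarily many two-rung ladders of bounded size in series. Then $P$ is at least exponential. If $\nu<\infty$, connect $\nu$ ladders in series along a walk attaining $\nu$, and precede them by a path winding $N$ times around a closed walk. This gives at least $N^{\nu+1}$ paths ending at one vertex, using $O(N)$ vertices.

*Upper bound.* Let $\nu<\infty$. Arcs of a network are called cyclic, copying or summing according to their images. A path is *plain* if it has no summing arc at or after a copying arc. We claim that a plain path is determined by its endpoints and by the list of non-cyclic arcs of $G_B$ that it follows.

Otherwise, two such paths separate at some vertex and later meet again. Let $W,W'$ be the subpaths between the separation and the next meeting. They are plain and follow the same list of non-cyclic arcs. Their first arcs $\alpha,\alpha'$ go through different edges, and so do their last arcs $\beta,\beta'$.

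The arcs $\alpha,\alpha'$ cannot both be non-cyclic, since both would then be first in the list. Likewise, $\beta,\beta'$ cannot both be non-cyclic. Say that $\alpha'$ is cyclic, so that $\alpha$ is copying. As $W$ is plain, $\beta$ is not summing, so $\beta'$ is non-cyclic. Hence $\beta$ is cyclic and $\beta'$ is summing.

As $W'$ is plain, it has no copying arc. In particular, $\alpha'$ is not copying, so $\alpha$ is non-cyclic. But then $W'$ also follows the image of $\alpha$, which is copying. This contradiction proves the claim.

Thus the number of plain paths between two given vertices is bounded. Now scan any path, delete the first summing arc at or after its first copying arc, and repeat on the remainder. This deletes at most $\nu$ arcs and leaves plain paths. If the last vertex is fixed, there are $O(n)$ choices for the first vertex and for each deleted arc. Hence $P(n)\le Cn^{\nu+1}$. □

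**Example 5.1.** Let $B$ have one equation row and $k$ columns, each joined to this row by two edges with coefficients $1$ and $-1$. Add inequality rows giving upper and lower bounds for each column. The models include the capacitated flow problems on directed graphs with in-degrees and out-degrees at most $k$.

All gains are 1, and $G_B$ has loops. A vertex on a closed walk comes from an edge of the equation row, and all arcs leaving it go through the other such edge in its column. So there is no copying arc, and $H_B(n)=\Theta(n)$.

If one column receives a third edge of coefficient 1 to the equation row, then one component contains both a copying and a summing arc. The constant becomes at least exponential.
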